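# Exact Minimax Constants for Conditional Mean Embeddings in Sobolev Norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the asymptotic minimax error, including its constant, for learning a conditional mean embedding in Sobolev operator norms. The target need only be bounded on an interpolation space of order $\beta$. A single estimator attains this error without knowing the smoothness, the noise level or the input distribution. The upper bound holds whenever $\beta+p>\alpha$, where $p$ and $\alpha$ are the eigenvalue decay and embedding exponents. It covers norms stronger than the RKHS norm, of every order below $\min\{\beta,2-p\}$, and we show that the threshold $2-p$ cannot be reached. We also show that, for infinite-dimensional outputs, every linear smoother can miss the optimal constant.

## 1 INTRODUCTION

A conditional mean embedding (CME) stores the law of $Y$ given $X=x$ as a point of a reproducing kernel Hilbert space (RKHS), so that conditional expectations become inner products (Song et al., 2009). It is usually estimated by vector-valued ridge regression (Grünewälder et al., 2012). The accuracy of this step limits the algorithms built on it in reinforcement learning and dynamical systems.

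Talwai, Shameli and Simchi-Levi (2022) brought the interpolation-space analysis of Fischer and Steinwart (2020) to this problem, without assuming that the target is Hilbert–Schmidt. For $p<\beta<2$ and $r>1$, their main theorem bounds the ridge error in the Sobolev operator norm of order $\gamma$ by

$$K\log(\delta^{-1})\Big(\frac{\log^r n}{n}\Big)^{\frac{\beta-\gamma}{2\max\{\alpha,\beta+p\}}}\tag{1}$$

with probability $1-2\delta$, for large $n$. The constant $K$ is unspecified, and the ridge parameter depends on $\alpha,\beta,p$. The statement allows any $\gamma<\beta$, but the proof needs $\gamma\le1$.

Later work settled the order of the error when $\beta+p>\alpha$. Z. Li et al. (2022, 2024) proved log-free rates and lower bounds for Hilbert–Schmidt targets, paralleling the scalar results of Zhang et al. (2024). Meunier et al. (2024) passed the saturation point $\beta=2$ with spectral algorithms. Kostic et al. (2023) obtained minimax operator-norm rates at $\gamma=0$ without the Hilbert–Schmidt condition. Mollenhauer et al. (2025) treated heavy-tailed noise in the well-specified scalar case. These results are sharp only up to constants, use tuning that depends on the unknown exponents, and are confined to $\gamma\le1$.

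Exact constants originate with Pinsker (1980), and were carried to scalar Sobolev regression by Nussbaum (1985) and Efromovich (1996). Blockwise shrinkage attains them adaptively (Efromovich and Pinsker, 1984; Cavalier and Tsybakov, 2002). For kernels, Lu et al. (2024) found Pinsker's bound on high-dimensional spheres, and Y. Li et al. (2024) computed exact learning curves of analytic spectral algorithms. The method closest to ours is that of Matsuda (2024). It applies the matrix shrinkage of Efron and Morris (1972) blockwise in a Gaussian sequence model with known noise and fixed output dimension.

In this paper, we replace (1), throughout the regime $\beta+p>\alpha$, by an exact asymptotic bound attained by a data-driven estimator (Theorems 1 and 2). The eigenbasis is unknown, the noise is unknown and heteroscedastic, and the output space may be infinite-dimensional. Infinite dimension changes the problem: Pinsker's scalar solution is linear, whereas here no linear smoother attains the constant in general (Theorem 3). Our bound also extends to $1<\gamma<2-p$, while for $\gamma\ge2-p$ no estimator can satisfy (1) (Theorem 4). To our knowledge, the exact constant in this setting, the failure of linear smoothers and the threshold $2-p$ are new. We do not treat $\beta+p\le\alpha$.

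## 2 MODEL AND PRELIMINARIES

### 2.1 Problem Statement

We observe independent pairs $(x_i,y_i)_{i\le n}$ from a law $P$ on $\mathcal X\times\mathcal Y$ with input marginal $\nu$. Let $\mathcal H_K,\mathcal H_L$ be separable RKHSs with measurable kernels $k,l$, scaled so that $k(x,x)\le1$. Write $k_x=k(x,\cdot)$, $l_y=l(y,\cdot)$ and $\mu_{Y|x}=\mathbb E[l_Y\mid X=x]$. We work with the adjoint of the CME operator $C_{Y|X}$, namely

$$(Fg)(x)=\mathbb E[g(Y)\mid X=x]=\langle g,\mu_{Y|x}\rangle_L .$$

Define $S:\mathcal H_K\to\mathbb R^n$ and $\mathbf Y:\mathcal H_L\to\mathbb R^n$ by

$$Sh=n^{-1/2}(h(x_i))_i,\qquad \mathbf Yg=n^{-1/2}(g(y_i))_i .$$

The normalized Gram matrix is $\mathbf K=SS^*$. The ridge estimate of $F$ is $S^*(\mathbf K+\lambda)^{-1}\mathbf Y$. Our estimator also acts on the output side.

**Definition 2.1.** For $n\ge16$ put $\Lambda=\log n$, $\zeta=e^{-\sqrt\Lambda}$ and $t_b=e^{-b/\log\Lambda}$.

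1. For integers $0\le b\le\Lambda^2$, let $P_b$ be the spectral projection of $\mathbf K$ for $(t_{b+1},t_b]$. Let $D_b$ be its diagonal part, and $Q_b=P_0+\dots+P_b$. Put
$$d_b=\operatorname{rank}P_b,\quad m_b=\operatorname{rank}Q_b,\quad u_b=m_b/n,\quad \ell_b=\max_i(Q_b)_{ii}.$$
Block $b$ is *admissible* if $d_b\ge1$ and $\ell_b\le\zeta$. Only admissible blocks enter the next steps.

2. Let $\Pi$ be the spectral projection of $\Omega=\sum_b u_b^{-1}\mathbf Y^*D_b\mathbf Y$ for $[\Lambda^{-2},\infty)$.

3. With $Z_b=P_b\mathbf Y$ and $\hat\Sigma_b=\mathbf Y^*(I-Q_b)D_b(I-Q_b)\mathbf Y$, set
$$\tilde\Theta_b=Z_b-Z_b\Pi\big(\Pi Z_b^*Z_b\Pi+\Lambda^{-2}u_b\big)^{-1}\Pi\hat\Sigma_b,\qquad \hat\Theta_b=\tilde\Theta_b\,\mathbf 1\{\|\tilde\Theta_b\|^2>u_b/\Lambda\}.$$

4. Output $\hat F=S^*\mathbf K^\dagger\sum_b\hat\Theta_b$, $\ \hat C_{Y|X}=\hat F^*$ and $\hat\mu_{Y|x}=\hat C_{Y|X}k_x$.

Here $Z_b$ is the data in one frequency band, and $\hat\Sigma_b$ estimates its noise from residuals, in the manner of White (1980). Step 3 is a regularized Efron–Morris correction, confined by $\Pi$ to a few output directions. Every step is linear algebra on the two Gram matrices.

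**Remark (Proofs).** Complete proofs are in the appendices.

**Remark (Notation).** For operators, $\|\cdot\|$ is the operator norm and $\preccurlyeq$ the semidefinite order. The Euclidean norm is $|\cdot|$. In the upper bound, constants $c>0$ and the symbols $\lesssim,\asymp,O,o$ depend only on $\gamma$ and the constants in Section 2.4. We often use that $\zeta^a\Lambda^{a'}\to0$ and $n^{-a}\zeta^{-a'}\to0$ for all $a,a'>0$.

### 2.2 Mathematical Preliminaries

Let $C=\mathbb E[k_X\otimes k_X]$ and $\hat C=S^*S$, with nonincreasing eigenvalues $\mu_i\le1$ and $\hat\mu_i\le1$. Like Talwai et al. (2022), we take $\mathcal H_K\to L^2(\nu)$ to be injective. Then $\mathcal H_K$ has an orthonormal basis of eigenvectors $\sqrt{\mu_i}e_i$ of $C$, and the $e_i$ are orthonormal in $L^2(\nu)$.

For $r\ge0$, the interpolation space $\mathcal H_K^r$ consists of the functions $f=\sum_i f_ie_i$ with

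$$\|f\|_r^2=\sum_i\mu_i^{-r}f_i^2<\infty .$$

We set $\|f\|_r=\infty$ for other functions. For $h\in\mathcal H_K$ we have $\|h\|_r=\|C^{(1-r)/2}h\|_K$.

### 2.3 Conditional Embeddings on Interpolation Spaces

On taking adjoints, the loss in (1) becomes

$$\|\hat C_{Y|X}-C_{Y|X}\|_\gamma=\sup_{\|g\|_L\le1}\|\hat Fg-Fg\|_\gamma .$$

We use this formula for every $\gamma\ge0$ and every estimator $\hat F$, whether or not it takes values in $\mathcal H_K$.

### 2.4 Assumptions

**Assumption 1.** For some $0<p<1$ and $c_1,c_2>0$, $\ c_1i^{-1/p}\le\mu_i\le c_2i^{-1/p}$.

**Assumption 2.** For some $p<\alpha\le1$, $\ \sum_i\mu_i^\alpha e_i(x)^2\le A^2$ for $\nu$-almost every $x$.

**Assumption 3.** For some $\beta>\alpha-p$ and $B>0$, $\ \|Fg\|_\beta\le B\|g\|_L$ for all $g\in\mathcal H_L$.

**Assumption 4.** For some $v,M>0$, almost every $x$ and all $g\in\mathcal H_L$,

$$\operatorname{Var}(g(Y)\mid X=x)\le v\|g\|_L^2,\qquad \mathbb E[l(Y,Y)^2\mid X=x]\le M^4 .$$

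#### 2.4.1 Comparison of Assumptions

Assumptions 1 and 2 are those behind (1). Assumption 2 is equivalent to $\|f\|_{L^\infty(\nu)}\le A\|f\|_\alpha$. Assumption 3 is the same boundedness condition as in (1), with the range $p<\beta<2$ replaced by $\beta>\alpha-p$. For Sobolev kernels on smooth bounded domains, with input density bounded above and below, every $\alpha>p$ is allowed (Fischer and Steinwart, 2020). All $\beta>0$ are then covered.

The bound (1) requires a bounded $\mu_{Y|x}$ and operator moment bounds of all orders, relative to a trace-class operator $V$. The first two of those moment bounds, together with boundedness of $\mu_{Y|x}$, give Assumption 4 with $v=\|V\|$.

#### 2.4.2 Example: Markov Operators

Let the pairs be independent transitions of a Markov process on $\mathbb R^d$, so that $F$ is the Koopman operator restricted to $\mathcal H_L$. Let $l$ be a Gaussian or Matérn kernel with $l(y,y)=1$. Then $\|l_y-l_{y'}\|_L^2\le2$, so a unit-norm observable ranges over an interval of length at most $\sqrt2$. Assumption 4 therefore holds with $v=1/2$ and $M=1$, whatever the dynamics.

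## 3 TECHNICAL CONTRIBUTIONS

Our benchmark is Pinsker's value for the spectrum $(\mu_i)$. For $0\le\gamma<\beta$, let $s=(\beta-\gamma)/2$ and define $\tau$, $w$ and $R_n$ by

$$\frac vn\sum_i\mu_i^{-\beta}\big((\mu_i/\tau)^s-1\big)_+=B^2,\qquad w(t)=\big(1-(\tau/t)^s\big)_+,\qquad R_n=\frac vn\sum_i\mu_i^{-\gamma}w(\mu_i).\tag{2}$$

By Lemma D.1, $R_n\asymp n^{-(\beta-\gamma)/(\beta+p)}$. If $\#\{i:\mu_i>t\}\sim c_0t^{-p}$ as $t\to0$, then

$$R_n\sim\frac{\beta+p}{\gamma+p}\,B^2\left(\frac{c_0\,p\,(\beta-\gamma)\,v}{(\beta+p)(\beta+\gamma+2p)\,B^2\,n}\right)^{\frac{\beta-\gamma}{\beta+p}}.\tag{3}$$

**Theorem 1.** Suppose Assumptions 1–4 hold, and let $0\le\gamma<\min\{\beta,2-p\}$. For all $\varepsilon,\delta>0$ there is an $n_0$ such that, for $n\ge n_0$, the estimator of Definition 2.1 satisfies

$$\|\hat C_{Y|X}-C_{Y|X}\|_\gamma^2\le(1+\varepsilon)R_n$$

with probability at least $1-\delta$. The index $n_0$ depends only on $\varepsilon,\delta,\gamma$ and the constants in the assumptions.

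The estimator uses none of these constants, and it is the same for every $\gamma$. The noise enters the bound only through its largest directional variance $v$. Neither its trace nor the output dimension appears.

To state the converse, call $v$ *attainable* if for every $\epsilon>0$ there are $y_+,y_-\in\mathcal Y$ with $l(y_+,y_+)=l(y_-,y_-)\le M^2$ and

$$(1-\epsilon)v\le\tfrac14\|l_{y_+}-l_{y_-}\|_L^2\le v,\qquad \tfrac12\|l_{y_+}+l_{y_-}\|_L\,\|1\|_\beta<B,$$

where $0\cdot\infty=0$. For the linear output kernel, every $v\le M^2$ is attainable. For the kernels of Section 2.4.2, every $v\le1/2$ is attainable when $\|1\|_\beta<B$.

Let $\mathcal P_\nu$ be the set of laws with marginal $\nu$ that satisfy Assumptions 3 and 4.

**Theorem 2.** Fix any $k,\nu$ satisfying Assumptions 1 and 2. Let $\beta>\alpha-p$, let $0\le\gamma<\beta$, and let $v$ be attainable. Suppose that either $\beta>\alpha$, or $k$ is Hölder continuous on a bounded set $\mathcal X\subset\mathbb R^d$. Then, for every $\varepsilon>0$,

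$$\inf_{\tilde C}\ \sup_{P\in\mathcal P_\nu}\ \mathbb P\big(\|\tilde C-C_{Y|X}\|_\gamma^2\ge(1-\varepsilon)R_n\big)\longrightarrow1 .$$

The infimum is over all estimators, including those that know $\nu$ and all the constants.

**Corollary 2.1.** Under the hypotheses of both theorems, for each fixed $\delta\in(0,1)$, the minimax $(1-\delta)$-quantile of the squared error is $(1+o(1))R_n$.

When $\beta>\alpha$, taking $\gamma=\alpha$ in Theorem 1 also bounds $\operatorname{ess\,sup}_x\|\hat\mu_{Y|x}-\mu_{Y|x}\|_L^2$ by $(1+\varepsilon)A^2R_n$. We do not claim that this uniform bound is optimal. Under extra regularity, a faster uniform rate is known for scalar outputs (Cheng et al., 2026).

Next, call $\tilde F=\mathcal A\mathbf Y$ a *linear smoother* if the linear map $\mathcal A:\mathbb R^n\to L^2(\nu)$ depends on the sample only through the inputs. This includes ridge regression and all spectral algorithms, with any tuning based on the inputs and the class.

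**Theorem 3.** Fix any $k,\nu$ satisfying Assumptions 1 and 2. Let $\beta\ge\alpha$ and $0\le\gamma<\beta$. Let $l$ be the linear kernel on $\mathcal Y=\ell^2$, and let $M\ge AB+2\sqrt v$. There is a $c>0$ such that, for all large $n$, every linear smoother satisfies

$$\sup_{P\in\mathcal P_\nu}\mathbb P\big(\|\tilde F^*-C_{Y|X}\|_\gamma^2\ge(1+c)R_n\big)\ge c .$$

In scalar regression, bias and noise are nearly orthogonal, so their squares add. A target that is merely bounded can have as many significant singular directions as there are active frequencies. Some observable then has its bias aligned with the realized noise, and the operator norm detects it. The projection $\Pi$ prevents this alignment.

Finally, the range of norms in Theorem 1 cannot be enlarged.

**Theorem 4.** Let $0<p<\alpha\le1$ and $2-p\le\gamma<\beta$. There are kernels $k,l$ and a family of laws, satisfying Assumptions 1–4 with common constants, such that for every $n$ and every estimator,

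$$\sup_P\ \mathbb P\big(\|\tilde C-C_{Y|X}\|_\gamma\ge1/4\big)=1 .$$

### 3.1 Proof of Theorem 1

We first transfer the problem to the empirical eigenbasis, and then bound the error in each block. Set

$$\lambda=n^{-1/(\beta+p)},\quad \lambda_\pm=\lambda\Lambda^{\pm9/p},\quad \lambda_1=\zeta\lambda,\quad \lambda_0=\zeta^2\lambda,\quad \bar t_b=\max\{t_b,\lambda_1\}.$$

Thus $\lambda_0\ll\lambda_1\ll\lambda_-\ll\lambda\ll\lambda_+$, and $R_n\asymp\lambda^{\beta-\gamma}=\lambda^{-\gamma-p}/n$.

Split $\mathbf Y=\mathbf F+\mathbf N$ into its conditional mean given the inputs and the noise. Put $\Theta_b=P_b\mathbf F$ and $N_b=P_b\mathbf N$.

#### 3.1.1 Bounding the Bias

Let $J$ project onto the $e_i$ with $\mu_i<\lambda_1$, and let $F_1=(I-J)F$. Put $Q_{-1}=0$. For $h\in\mathcal H_K$ define

$$|h|_r=\|(C+\lambda_0)^{(1-r)/2}h\|_K,\qquad [h]_r=\|(\hat C+\lambda_0)^{(1-r)/2}h\|_K .$$

Comparing such norms is a standard step (e.g. Blanchard and Mücke, 2018). We need the comparison with constant $1+o(1)$.

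**Lemma 5.** With probability $1-o(1)$, the following hold.

(a) For each fixed $0\le r\le\max\{2,\beta\}$, $\ [h]_r=(1+o(1))|h|_r$ uniformly in $h$.

(b) Uniformly over $i$ with $\hat\mu_i\ge\lambda_1/3$, we have $\hat\mu_i=(1+o(1))\mu_i$. Every nonempty block has $m_b\gtrsim\bar t_b^{-p}$. If also $t_b\ge\lambda_1$, then $m_b\asymp t_b^{-p}$, $\ \ell_b\lesssim t_b^{-\alpha}/n$, and the block is admissible.

(c) For $\|g\|_L\le1$ and all $b$,
$$[F_1g]_\beta\le B+o(1),\qquad \|\mathbf F-SF_1\|^2\lesssim\lambda_1^\beta,\qquad \|(I-Q_{b-1})\mathbf F\|^2\lesssim\bar t_b^{\,\beta}.$$

#### 3.1.2 Bounding the Variance

The main estimate is an oracle inequality that holds for all observables at once. It matters that $\Pi$ is the same in every block, because the source condition will be applied to the single vector $\Pi g$.

**Lemma 6.** With probability $1-o(1)$, the following hold for all admissible blocks.

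(a) If $t_b>\lambda_+$, then $\|\hat\Theta_b-\Theta_b\|^2\lesssim\Lambda^6u_b$.

(b) If $t_b\le\lambda_+$, then for all $a\in[0,1]$ and $\|g\|_L\le1$,
$$|(\hat\Theta_b-\Theta_b)g|\le\Big(a^2\frac{vd_b}{n}+(1-a)^2|\Theta_b\Pi g|^2\Big)^{1/2}+O\big(\min\{u_b/\Lambda,\ \bar t_b^{\,\beta}\}^{1/2}\big).$$

(c) If $t_b<\lambda_-$, then $\hat\Theta_b=0$.

For $\gamma>1$, the norm $|\cdot|_\gamma$ does not control the highest frequencies. The next lemma handles them.

**Lemma 7.** Let $1<\gamma<\min\{\beta,2-p\}$. With probability $1-o(1)$, every $h$ spanned by eigenvectors of $\hat C$ with eigenvalues at least $\lambda_-/3$ satisfies

$$\|Jh\|_\gamma\le\zeta^c\lambda^{(\beta-\gamma)/2}[h]_\beta .$$

Theorem 1 follows by taking $a=w(t_b)$ in Lemma 6 and summing over the blocks. Appendix A gives the details.

## 4 DISCUSSION

For $\beta+p>\alpha$, an entire conditional expectation operator can be learned in operator norm with the same leading error as one scalar regression function with noise variance $v$. Ignorance of the marginal, the smoothness and the noise has no first-order cost for norms of order below $2-p$. From that order on, an unknown marginal can rule out uniform consistency.

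The results are asymptotic, and the remainders in our proof vanish slowly, so a sharp finite-sample version remains to be found. We also leave open the exact constants for $\beta+p\le\alpha$, and the local minimax constants around a law whose noise covariance varies with $x$.

## A Proof of Theorem 1

Throughout, $n$ is sufficiently large.

**Proof of Lemma 5.** Put $G=C+\lambda_0$ and $\hat G=\hat C+\lambda_0$. By Assumption 2, for almost every $x$ and all $t>0$,

$$\|(C+t)^{-1/2}k_x\|_K^2=\sum_i\frac{\mu_ie_i(x)^2}{\mu_i+t}\le A^2t^{-\alpha}.\tag{4}$$

Since $\alpha<\beta+p$, we have $\lambda_0^{-\alpha}\le n^{1-c}$. Apply Lemma C.1 to $G^{-1/2}k_X$, and Markov's inequality to $\mathbb E\|\hat C-C\|_{HS}^2\le1/n$. With probability $1-o(1)$,

$$(1-\zeta)G\preccurlyeq\hat G\preccurlyeq(1+\zeta)G,\qquad \|\hat C-C\|_{HS}\le\Lambda n^{-1/2}.\tag{5}$$

(a) For $r\le2$, the claim follows from (5), because powers in $[0,1]$ preserve the semidefinite order and inversion reverses it.

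For $2<r\le\beta$, put $\sigma=(r-1)/2$. Expanding in the two eigenbases gives $\|\phi(G)-\phi(\hat G)\|_{HS}\le\operatorname{Lip}(\phi)\|G-\hat G\|_{HS}$. Taking $\phi(t)=t^\sigma$ on $[\lambda_0,2]$ yields

$$\|\hat G^{-\sigma}G^\sigma-I\|\le\lambda_0^{-\sigma}\|G^\sigma-\hat G^\sigma\|\lesssim\lambda_0^{-\max\{\sigma,1\}}\Lambda n^{-1/2}.$$

This tends to zero because $2\max\{\sigma,1\}<\beta+p$, which proves (a).

(b) By (5) and the min–max principle, $\hat\mu_i+\lambda_0=(1+O(\zeta))(\mu_i+\lambda_0)$. This gives the first claim. In a nonempty block, $\hat\mu_{m_b}\in(t_{b+1},t_b]$, so Assumption 1 gives the bounds on $m_b$.

Now let $t_b\ge\lambda_1$ and $t=t_{b+1}\ge\lambda_0$. We have $Q_b\preccurlyeq2S(\hat C+t)^{-1}S^*$ and $\hat C+t\succcurlyeq(1-\zeta)(C+t)$. Hence (4) gives $\ell_b\lesssim t_b^{-\alpha}/n=o(\zeta)$. Such blocks have $b=O(\Lambda\log\Lambda)$, so they lie in the range of Definition 2.1.

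(c) Since $\lambda_0/\lambda_1\to0$, we have $|F_1g|_\beta=(1+o(1))\|F_1g\|_\beta$. The first bound now follows from (a).

Let $\rho(x)=\mu_{Y|x}-F_1^*k_x$. Then $\langle\rho(\cdot),g\rangle_L=JFg$, so $\|\mathbb E\,\rho(X)\otimes\rho(X)\|\le B^2\lambda_1^\beta$. Also $\|\rho(x)\|_L^2\lesssim\lambda_1^{\beta-\alpha}$ almost everywhere, by Assumption 2 and the following bounds for unit $g$:

- if $\beta\ge\alpha$, then $\|JFg\|_\alpha\le B\lambda_1^{(\beta-\alpha)/2}$;
- if $\beta<\alpha$, then $\|F_1g\|_\alpha\le B\lambda_1^{(\beta-\alpha)/2}$ and $\|\mu_{Y|x}\|_L\le M$.

Lemma C.1, applied to $\rho(X)/(B\lambda_1^{\beta/2})$, gives the second bound with probability $1-o(1)$. The third follows from the first two and the spectral inequality $|(I-Q_{b-1})Sh|^2\le(t_b+\lambda_0)^\beta[h]_\beta^2$. ∎

**Proof of Lemma 6.** Work on the events of Lemmas 5 and C.2, and drop the index $b$. Let $\Sigma$ and $\bar\Omega$ be the conditional means of $N^*N$ and $\Omega$ given the inputs. Then

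$$\Sigma=\frac1n\sum_iP_{ii}\operatorname{Cov}(l_Y\mid x_i),\qquad \|\Sigma\|\le\frac{vd}{n},\qquad \Sigma\preccurlyeq u\bar\Omega .\tag{6}$$

Write $D^{1/2}(I-Q)\mathbf Y=D^{1/2}\mathbf N+E$, where $E=D^{1/2}((I-Q)\mathbf F-Q\mathbf N)$. Since $\|D\|\le\ell$,

$$\|E\|^2\lesssim\ell(\bar t^{\,\beta}+\Lambda^3u),\qquad \|D^{1/2}\mathbf N\|^2\lesssim\Lambda^2u,\qquad \|N\|^2\lesssim\Lambda^3u.\tag{7}$$

With $T=Z\Pi$ and $\kappa=u/\Lambda^2$, the definition of the estimator gives

$$\tilde\Theta-\Theta=N-T(T^*T+\kappa)^{-1}\Pi\hat\Sigma,\qquad \|T(T^*T+\kappa)^{-1}\|\le\tfrac12\kappa^{-1/2}.\tag{8}$$

(a) Here $\ell\,t^\beta\lesssim t^{\beta-\alpha}/n\lesssim t^{\beta+p-\alpha}u\le u$. So (7) gives $\|\hat\Sigma\|\lesssim\Lambda^2u$, and (8) gives $\|\tilde\Theta-\Theta\|\lesssim\Lambda^3\sqrt u$. Thresholding changes $\tilde\Theta$ by at most $\sqrt{u/\Lambda}$.

(b) Lemma 5 now gives

$$m\ge n^c,\qquad \|\Theta\|^2\lesssim\bar t^{\,\beta},\qquad \bar t^{\,\beta}/u\lesssim(\bar t/\lambda)^{\beta+p}\le\Lambda^{O(1)}.\tag{9}$$

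Put $\eta=\zeta^{1/3}$. We claim that

$$\|N^*N-\Sigma\|\le\eta u,\quad \|\Omega-\bar\Omega\|\le\eta,\quad \|\hat\Sigma-\Sigma\|\le\eta u,\quad \|\Pi\Theta^*N\|\le\eta u.\tag{10}$$

The first two bounds come directly from Lemma C.2. For the third, (7), (9) and $\ell\le\zeta$ give $\|\hat\Sigma-\mathbf N^*D\mathbf N\|\le\Lambda^{O(1)}\sqrt\zeta\,u$, and Lemma C.2 compares $\mathbf N^*D\mathbf N$ with $\Sigma$. For the fourth, $\|\Pi z\|_L\le\Lambda^2\|\Omega z\|_L$ implies

$$\|\Pi\Theta^*N\|\le\Lambda^2\big(\|\bar\Omega\Theta^*N\|+\|\Omega-\bar\Omega\|\,\|\Theta\|\,\|N\|\big)\le\Lambda^{O(1)}(m^{-1/2}+\sqrt\zeta)\,u .$$

By (6) and (10), little noise lies outside the range of $\Pi$:

$$\|N(I-\Pi)\|^2\le(\Lambda^{-2}+2\eta)u\le2\kappa .$$

Also $T^*N=\Pi\Theta^*N+\Pi N^*N$, so $\|T^*N-\Pi\hat\Sigma\|\le3\eta u$. By (8), the vector $(\tilde\Theta-\Theta)g$ is therefore within $\sqrt\kappa$ of $Ng-Tz_0$, where $z_0=(T^*T+\kappa)^{-1}T^*Ng$.

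The vector $z_0$ minimizes $|Ng-Tz|^2+\kappa\|z\|_L^2$. Compare it with $z=(1-a)\Pi g$, for which

$$Ng-Tz=aN\Pi g-(1-a)\Theta\Pi g+N(I-\Pi)g .$$

By (6) and (10), the first two terms together have squared norm at most $a^2vd/n+(1-a)^2|\Theta\Pi g|^2+2\eta u$. Hence

$$|(\tilde\Theta-\Theta)g|\le\big(a^2vd/n+(1-a)^2|\Theta\Pi g|^2\big)^{1/2}+O(\sqrt u/\Lambda).\tag{11}$$

It remains to account for thresholding.

- If $\|\Theta\|^2>u/(9\Lambda)$, then $u/\Lambda\lesssim\bar t^{\,\beta}$. Adding $\sqrt{u/\Lambda}$ to (11) proves (b).
- If $\|\Theta\|^2\le u/(9\Lambda)$, then (11) with $a=0$ gives $\|\tilde\Theta\|\le2\|\Theta\|+O(\sqrt u/\Lambda)\le\sqrt{u/\Lambda}$. So $\hat\Theta=0$, and the squared error is at most $\|\Theta\|^2\lesssim\min\{u/\Lambda,\bar t^{\,\beta}\}$.

(c) If $t<\lambda_-$, then (9) gives $\|\Theta\|^2\lesssim\Lambda^{-9}u$, so the second case applies. ∎

**Proof of Lemma 7.** The random operator $(C^{(1-\gamma)/2}Jk_X)\otimes k_X$ has mean squared Hilbert–Schmidt norm at most

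$$\sum_{\mu_i<\lambda_1}\mu_i^{2-\gamma}\lesssim\lambda_1^{2-\gamma-p}.$$

This is where $\gamma<2-p$ is used. By Markov's inequality, with probability $1-o(1)$,

$$\|C^{(1-\gamma)/2}J(\hat C-C)\|^2\le\Lambda\lambda_1^{2-\gamma-p}/n .$$

Put $\psi=\hat C^\dagger h$, so that $Jh=J(\hat C-C)\psi+JC\psi$. Since $\beta>1$, we have $\|\psi\|_K\lesssim\lambda_-^{-1}[h]_\beta$. Therefore

$$\|J(\hat C-C)\psi\|_\gamma^2\le\Lambda^{O(1)}\zeta^{2-\gamma-p}\lambda^{\beta-\gamma}[h]_\beta^2 .$$

For the other term, let $r=\max\{2,\beta\}$. Lemma 5(a) gives

$$|\psi|_{r-2}\lesssim[\psi]_{r-2}\lesssim[h]_r\lesssim\lambda_-^{(\beta-r)/2}[h]_\beta .$$

Consequently

$$\|JC\psi\|_\gamma^2\le(2\lambda_1)^{r-\gamma}|\psi|_{r-2}^2\le\Lambda^{O(1)}\zeta^{r-\gamma}\lambda^{\beta-\gamma}[h]_\beta^2 .$$

Both powers of $\zeta$ are positive, which proves the lemma. ∎

**Proof of Theorem 1.** Work on the events above. All bounds below are uniform over $\|g\|_L\le1$. Put $h=(\hat F-F_1)g$. Since $\|JFg\|_\gamma^2\le B^2\lambda_1^{\beta-\gamma}=o(R_n)$, it suffices to bound $\|h\|_\gamma$.

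*Reduction to blocks.* Let $\mathcal B$ be the set of nonempty blocks with $t_b\ge\lambda_-$, all of which are admissible. Let $\hat P$ be the spectral projection of $\hat C$ for the union of their intervals. By Lemma 6(c), $\hat F=\hat P\hat F$. Hence

$$[(I-\hat P)h]_\gamma^2\lesssim\lambda_-^{\beta-\gamma}[F_1g]_\beta^2=o(R_n).$$

Since $t_{b+1}/t_b\to1$ and $\lambda_0/\lambda_-\to0$, for each fixed $r$ and all $f\in\mathcal H_K$,

$$[\hat Pf]_r^2=(1+o(1))\sum_{b\in\mathcal B}t_b^{-r}|P_bSf|^2 .\tag{12}$$

We apply this with $r=\gamma$ and $f=h$, noting that $P_bSh=(\hat\Theta_b-\Theta_b)g+P_b(\mathbf F-SF_1)g$.

*Negligible terms.* The following three contributions to the weighted sum of squares are $o(R_n)$.

- The terms $P_b(\mathbf F-SF_1)g$ contribute $O(\lambda_-^{-\gamma}\lambda_1^\beta)$.
- The errors in Lemma 6(a) contribute $O(\Lambda^8\lambda_+^{-\gamma-p}/n)=O(R_n/\Lambda)$.
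- The remainders in Lemma 6(b) contribute at most a constant times
$$\sum_bt_b^{-\gamma}\min\{t_b^{-p}/(n\Lambda),\,t_b^\beta\}\lesssim(\log\Lambda)\,(n\Lambda)^{-(\beta-\gamma)/(\beta+p)}.$$
Here we summed two geometric series that meet at $t=(n\Lambda)^{-1/(\beta+p)}$.

*Main terms.* Take $a=w(t_b)$ in Lemma 6(b). We have $(1-w(t))^2\le(\tau/t)^{\beta-\gamma}$. By (12), Lemma 5(c) and $\lambda_1/\lambda_-\to0$,

$$\sum_{b\in\mathcal B}t_b^{-\gamma}(1-w(t_b))^2|\Theta_b\Pi g|^2\le\tau^{\beta-\gamma}\sum_{b\in\mathcal B}t_b^{-\beta}|P_b\mathbf F\Pi g|^2\le\tau^{\beta-\gamma}(B^2+o(1)).$$

The function $\phi(t)=t^{-\gamma}w(t)^2$ vanishes for $t\le\tau$ and satisfies $|t\phi'(t)|\lesssim\tau^{-\gamma}$. Only $O(\lambda^{-p})$ eigenvalues $\hat\mu_i$ lie in blocks with $t_b>\tau$, and each of them has $t_b=(1+o(1))\mu_i$. Thus

$$\frac vn\sum_{b\in\mathcal B}d_b\,\phi(t_b)\le\frac vn\sum_i\phi(\mu_i)+o(R_n).$$

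By Lemma D.1, the two main terms add up to at most $(1+o(1))R_n$. The triangle inequality in the weighted $\ell^2$ norm now gives $[h]_\gamma^2\le(1+o(1))R_n$. By Lemma 5(a), the same bound holds for $|h|_\gamma^2$.

*Return to the population norm.* If $\gamma\le1$, then $\|h\|_\gamma\le|h|_\gamma$ and we are done. If $\gamma>1$, then $\|(I-J)h\|_\gamma\le(1+o(1))|h|_\gamma$ and $Jh=J\hat Fg$. Moreover $\hat Fg=\hat PF_1g+\hat Ph$, so

$$[\hat Fg]_\beta\lesssim B+\lambda_-^{(\gamma-\beta)/2}[h]_\gamma\le\Lambda^{O(1)} .$$

Lemma 7 gives $\|Jh\|_\gamma^2=o(R_n)$, which completes the proof. ∎

## B Proofs of the Lower Bounds

Theorems 2 and 3 use a truncated form of Pinsker's Gaussian prior. Fix $\epsilon\in(0,1/2)$ and write $w_j=w(\mu_j)$. Let $T_0$ be as in Lemma D.1, and let $\mathcal I=\{j:\tau<\mu_j\le T_1\tau\}$ for a constant $T_1\ge T_0$. The indices with $\mu_j>T_1\tau$ contribute $O(T_1^{-\gamma-p}R_n)$ to $R_n$. We may therefore fix $T_1$ so that

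$$\frac vn\sum_{j\in\mathcal I}\mu_j^{-\gamma}w_j\ge(1-\epsilon)R_n .\tag{13}$$

Draw $f=\sum_{j\in\mathcal I}\theta_je_j$ with independent coefficients $\theta_j\sim N(0,a_j^2)$, where

$$a_j^2=(1-\epsilon)\,\frac vn\,\frac{w_j}{1-w_j}=O(1/n).$$

By (2) and Lemma D.1, $\mathbb E\|f\|_\beta^2$ lies between a positive constant and $(1-\epsilon)B^2$. Also

$$\max_{j\in\mathcal I}\mu_j^{-\beta}a_j^2=O(\lambda^p)\to0,\tag{14}$$

so $\operatorname{Var}\|f\|_\beta^2\to0$.

Let $S_{\mathcal I}$ be the restriction of $S$ to the span of the $e_j$, $j\in\mathcal I$, written in these coordinates. On the event (5),

$$\|S_{\mathcal I}^\top S_{\mathcal I}-I\|\le2\zeta.\tag{15}$$

**Proof of Theorem 2.** *The prior is uniformly small.* We claim that $\|f\|_{L^\infty(\nu)}\to0$ in probability. If $\beta>\alpha$, this follows from $\|f\|_{L^\infty(\nu)}\le A(T_1\tau)^{(\beta-\alpha)/2}\|f\|_\beta$.

In the Hölder case, the set where Assumption 2 holds has a $\tau$-net of size $n^{O(1)}$ for the distance $\|k_x-k_{x'}\|_K$. At each net point, $f(x)$ is centered Gaussian with variance $O(\tau^{-\alpha}/n)=O(n^{-c})$. A union bound shows that the maximum over the net tends to zero in probability. The discretization error is at most $\tau\|f\|_K\le\sqrt\tau\|f\|_\beta$, which proves the claim.

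*The model.* Choose $y_\pm$ from the definition of attainability. Write $l_{y_\pm}=\bar l\pm\sqrt{v'}g_0$, where $\|g_0\|_L=1$ and $(1-\epsilon)v\le v'\le v$. The two features have equal norms, so $\bar l\perp g_0$.

Let $\Phi$ be the distribution function with density $\frac12\min\{1,e^{1-2|z|}\}$. It equals $(1+z)/2$ on $[-1/2,1/2]$, and $(\log\Phi)'$ is nonincreasing and Lipschitz. Define

$$P_f(Y=y_\pm\mid x)=\Phi\big(\pm f(x)/\sqrt{v'}\big).$$

The event

$$\mathcal G=\big\{\|f\|_\beta^2\le(1-\epsilon/2)B^2,\ \ \|f\|_{L^\infty(\nu)}\le\epsilon\sqrt{v'}\big\}$$

has prior probability $1-o(1)$. On $\mathcal G$ we have $Fg=\langle\bar l,g\rangle_L1+\langle g_0,g\rangle_Lf$. Since $\bar l\perp g_0$,

$$\sup_{\|g\|_L\le1}\|Fg\|_\beta^2\le\max\{\|\bar l\|_L^2\|1\|_\beta^2,\ \|f\|_\beta^2\}+\|\bar l\|_L\,|\langle1,f\rangle_\beta| .$$

The last term is absent if $\bar l=0$. Otherwise it tends to zero uniformly on $\mathcal G$, because $\min\mathcal I\to\infty$. So Assumption 3 holds for large $n$. Assumption 4 holds by the choice of $y_\pm$. Thus, on $\mathcal G$, we have $P_f\in\mathcal P_\nu$ and $Fg_0=f$.

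*The posterior.* We use a conditional form of the van Trees argument (see Gill and Levit, 1995). Let $\varsigma_i=\pm1$ according as $y_i=y_\pm$. The posterior density of $\theta$ is proportional to $e^{-U}$, where

$$U(\theta)=\sum_j\frac{\theta_j^2}{2a_j^2}-\sum_i\log\Phi\big(\varsigma_if(x_i)/\sqrt{v'}\big).$$

Write $\mathbb E'$ for the posterior mean. With probability $1-o(1)$, (15) holds and $\mathcal G$ has posterior probability $1-o(1)$. The function $-(\log\Phi)''$ is bounded, and it is at most $(1-\epsilon)^{-2}$ on $[-\epsilon,\epsilon]$. Hence, for all $j\in\mathcal I$,

$$\mathbb E'\partial_j^2U\le a_j^{-2}+(1-\epsilon)^{-4}\frac nv\le(1-\epsilon)^{-4}\frac{n}{vw_j}.$$

For any vector $z$ determined by the data, integration by parts gives $\mathbb E'[(\theta_j-z_j)\partial_jU]=1$ and $\mathbb E'(\partial_jU)^2=\mathbb E'\partial_j^2U$. Put $\Delta^2=\sum_{j\in\mathcal I}\mu_j^{-\gamma}(\theta_j-z_j)^2$. By Cauchy–Schwarz and (13),

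$$\mathbb E'\Delta^2\ge(1-\epsilon)^5R_n .$$

The inequality of Brascamp and Lieb (1976) gives $\operatorname{Var}'(\varphi)\le\mathbb E'\sum_ja_j^2(\partial_j\varphi)^2$ for Lipschitz $\varphi$, whenever $U-\sum_j\theta_j^2/(2a_j^2)$ is convex. That is the case here, so

$$\operatorname{Var}'(\Delta)\le\max_j\mu_j^{-\gamma}a_j^2=o(R_n).$$

By Chebyshev's inequality, $\Delta^2\ge(1-\epsilon)^6R_n$ with probability $1-o(1)$, uniformly in $z$.

Take $z$ to be the coefficient vector of the estimate of $Fg_0$. If that estimate is not in $L^2(\nu)$, the loss is infinite and we take $z=0$. On $\mathcal G$ the loss is at least $\Delta$. Since $\epsilon$ is arbitrary, the theorem follows. ∎

**Proof of Theorem 3.** Fix a unit vector $g_0\in\ell^2$. Given $f$, let $Fg_0=f$, and let $F/B$ map $g_0^\perp$ isometrically onto the orthogonal complement of $f$ in $\mathcal H_K^\beta$. If $\|f\|_\beta\le B$, Assumption 2 shows that $F$ defines a mean $\mu_{Y|x}$ of norm at most $AB$. Set $Y=\mu_{Y|X}+\xi g_0$ with independent $\xi\sim N(0,v)$. This law lies in $\mathcal P_\nu$.

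Condition on inputs satisfying (15). Projecting the error onto the coordinates in $\mathcal I$ can only decrease it, so we regard $\mathcal A$ as a map into those coordinates. The data in direction $g_0$ are $\mathbf y=S_{\mathcal I}f+\boldsymbol\xi$, where $\boldsymbol\xi\sim N(0,\frac vnI)$.

*The Bayes rule.* Let $\Gamma=\operatorname{diag}(na_j^2/v)$ and $W=\Gamma(I+\Gamma)^{-1}$, so that $W_j\ge(1-\epsilon)w_j$. The posterior mean of $f$ given $\mathbf y$ is $\mathcal A_0\mathbf y$. In Euclidean operator norm,

$$\mathcal A_0=\Gamma(I+S_{\mathcal I}^\top S_{\mathcal I}\Gamma)^{-1}S_{\mathcal I}^\top=WS_{\mathcal I}^\top+o(1).$$

Put $h=-\mathcal A_0\boldsymbol\xi$. It is independent of $f$, and $\operatorname{Cov}(h)\preccurlyeq\operatorname{Cov}(\mathcal A_0\mathbf y)\preccurlyeq\operatorname{Cov}(f)$. Define the jointly Gaussian vectors

$$\eta=\mathcal A\mathbf y-f,\qquad \eta'=(\mathcal AS_{\mathcal I}-I)h,$$

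and define $\eta_0,\eta_0'$ in the same way with $\mathcal A_0$. Taking traces gives

$$\mathbb E\|\eta_0\|_\gamma^2=\frac vn\sum_j\mu_j^{-\gamma}W_j+o(R_n)\ge(1-3\epsilon)R_n,$$

$$\mathbb E\langle\eta_0,\eta_0'\rangle_\gamma=\frac vn\sum_j\mu_j^{-\gamma}W_j^2(1-W_j)+o(R_n)\ge tR_n .$$

The constant $t\in(0,1]$ does not depend on $\epsilon$, since the eigenvalues in $[2\tau,T_0\tau]$ alone give the last bound.

*A general smoother.* Let $\Delta^2=\mathbb E\|(\mathcal A-\mathcal A_0)\mathbf y\|_\gamma^2$. Orthogonality of the posterior residual gives the first inequality below. The covariance bound on $h$ gives $\mathbb E\|\eta'-\eta_0'\|_\gamma^2\le\Delta^2$, and hence the second:

$$\mathbb E\|\eta\|_\gamma^2\ge(1-3\epsilon)R_n+\Delta^2,\qquad \Big(\frac{\mathbb E\|\eta+t\eta'\|_\gamma^2}{1+t^2}\Big)^{1/2}\ge\Big(\frac{1-3\epsilon+2t^2}{1+t^2}R_n\Big)^{1/2}-2\Delta .$$

Choose $c'=t^4/576$ and $\epsilon=c'/6$. There are two cases.

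- If $\Delta^2\ge c'R_n$, then $\eta$ has mean squared norm at least $(1+c'/2)R_n$.
- If $\Delta^2<c'R_n$, the same is true of $(\eta+t\eta')/\sqrt{1+t^2}$.

A centered Gaussian vector satisfies $\mathbb E\|\cdot\|^4\le3(\mathbb E\|\cdot\|^2)^2$. By the Paley–Zygmund inequality, the relevant squared norm exceeds $(1+c'/4)R_n$ with probability bounded away from zero.

In the first case this suffices, because $\eta$ is the error at $g_0$. In the second case, write $h=h^\perp+\omega f$ with $h^\perp$ orthogonal to $f$ in $\mathcal H_K^\beta$. By (14) and independence, $\omega\to0$ in probability, and $\|h\|_\beta\le B$ with probability $1-o(1)$. On that event, $h^\perp=Fg_1$ for some $g_1\perp g_0$ with $\|g_1\|\le1$. The data in direction $g_1$ are noiseless, so the error at $g_0+tg_1$ is

$$\eta+t\eta'-t\omega(\mathcal AS_{\mathcal I}-I)f .$$

The last term is $o(\sqrt{R_n})$ in probability, since $\mathbb E\|(\mathcal AS_{\mathcal I}-I)f\|_\gamma^2\le\mathbb E\|\eta\|_\gamma^2=O(R_n)$. As $\|g_0+tg_1\|^2\le1+t^2$, the required bound holds in this case too. Averaging over the inputs and the prior, under which $\|f\|_\beta\le B$ with probability $1-o(1)$, proves the theorem. ∎

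**Proof of Theorem 4.** We use a random rotation, a device familiar from lower bounds for kernel methods (e.g. Warmuth and Vishwanathan, 2005).

*The family.* Let $k$ be the linear kernel on the unit ball of $\ell^2$. Take $\mu_i=c\,i^{-1/p}$ with $3\sum_i\mu_i\le1$. Let $z_1,z_2,\dots$ be independent and uniform on $[-\sqrt3,\sqrt3]$. For $q>n$ and an orthogonal map $U$ of the first $q$ coordinates, let $\nu_U$ be the law of $X=U(\sqrt{\mu_i}z_i)_i$.

The eigenvalues are $\mu_i$, and $e_i(X)=z_i$. Let $l(y,y')=yy'$ on $\{\pm1\}$, and let $\mathbb E[Y\mid X]=f(X)=z_1/2$. Assumptions 1–4 hold with constants independent of $q$ and $U$. Draw $U$ from Haar measure, and let $q\to\infty$ with $n$ fixed.

*Reduction to linear estimates.* If an estimate $\tilde f$ has finite loss, then, since $\gamma>1$, it equals some $\langle a,\cdot\rangle$ almost everywhere under $\nu_U$. Let $\nu_*$ be the product of the uniform law on the ball of radius $\sqrt{\mu_q}$ in $\mathbb R^q$ and the common law of the remaining coordinates. Then $\nu_*\ll\nu_U$ for every $U$. The first $q$ coordinates of $a$ are therefore

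$$\hat a_i=\frac{\int\tilde f(x)\,x_i\,d\nu_*}{\int x_i^2\,d\nu_*}.$$

This defines $\hat a\in\mathbb R^q$ from the data alone, with $\hat a=0$ if the integrals do not exist. Put $\theta=U^\top\hat a$ and $|\theta|_*^2=\sum_{i\le q}\mu_i^{1-\gamma}\theta_i^2$.

A loss below $1/4$ forces $|\theta|\ge1/4$ and $|\theta|_*\le\|f\|_\gamma+1/4$. It thus suffices to show that, for each fixed $K$, we have $|\theta|_*\ge K|\theta|$ with probability tending to one.

*The span of the sample.* Let $\mathcal V\subset\mathbb R^q$ be spanned by the $n$ unrotated samples, truncated to $q$ coordinates. Let $\mathbf z_i\in\mathbb R^n$ collect the sampled values of $z_i$. A vector $\theta'\in\mathcal V$ with coefficient vector $\mathbf c$ satisfies $|\theta'|^2\le n|\mathbf c|^2$. Since $2-\gamma\le p$, it also satisfies

$$|\theta'|_*^2\ge\mathbf c^\top\Big(\sum_{i\le q}\mu_i^p\,\mathbf z_i\mathbf z_i^\top\Big)\mathbf c .$$

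This $n\times n$ matrix has mean $(\sum_{i\le q}\mu_i^p)I$, of order $\log q$, and its entries have bounded variances. So $\min_{0\ne\theta'\in\mathcal V}|\theta'|_*/|\theta'|\to\infty$ in probability.

*The orthogonal part.* Condition on the data, the estimate and the unrotated samples. These reveal $U$ only on $\mathcal V$. Hence $\theta=\theta'+r\omega$, where $\theta'\in\mathcal V$ and $r\ge0$ are fixed, and $\omega$ is uniform on the unit sphere of $\mathcal V^\perp$.

We have $\sum_{i>q/2}\omega_i^2\to1/2$ in probability. Thus $|\omega|_*^2\gtrsim\mu_q^{1-\gamma}\to\infty$ with probability tending to one. Moreover,

$$\mathbb E\langle\theta',\omega\rangle_*^2\le\mu_q^{1-\gamma}|\theta'|_*^2/(q-n).$$

It follows that $|\theta|_*^2\ge\frac12(|\theta'|_*^2+r^2|\omega|_*^2)$ with probability tending to one. Since $|\theta|^2=|\theta'|^2+r^2$, the claim follows. ∎

## C Concentration Bounds

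**Lemma C.1.** Let $\xi_1,\dots,\xi_n$ be independent copies of a random vector $\xi$ in a separable Hilbert space. Suppose $\|\xi\|^2\le\kappa$, with $1\le\kappa\lesssim n^{1-c}$, and $\|\mathbb E\,\xi\otimes\xi\|\le1$. Then, with probability $1-o(1)$,

$$\Big\|\frac1n\sum_i\xi_i\otimes\xi_i-\mathbb E\,\xi\otimes\xi\Big\|\le\zeta .$$

*Proof.* We use Theorem 7.3.1 of Tropp (2015). For independent centered symmetric matrices with $\|X_i\|\le\kappa$ and $\sum_i\mathbb EX_i^2\preccurlyeq V$, and for $x\ge\|V\|^{1/2}+\kappa/3$, it gives

$$\mathbb P\Big(\Big\|\sum_iX_i\Big\|\ge x\Big)\le8\,\frac{\operatorname{tr}V}{\|V\|}\exp\Big(-\frac{x^2/2}{\|V\|+\kappa x/3}\Big).$$

Take $X_i=\xi_i\otimes\xi_i-\mathbb E\,\xi\otimes\xi$ and $x=n\zeta$. Let $V$ be $n\kappa$ times the operator obtained from $\mathbb E\,\xi\otimes\xi$ by raising its top eigenvalue to $1$. The failure probability is then at most $16\kappa\exp(-3n\zeta^2/(8\kappa))=o(1)$. This bound is dimension-free, so it passes to the Hilbert space through increasing finite-dimensional projections. ∎

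**Lemma C.2.** Let $\Sigma_b$ and $\bar\Omega$ be the conditional means of $N_b^*N_b$ and $\Omega$ given the inputs. With conditional probability $1-O(1/\Lambda)$, we have $\|\Omega-\bar\Omega\|\lesssim\Lambda^2\sqrt\zeta$ and, for all admissible $b$,

$$\|N_b^*N_b-\Sigma_b\|+\|\mathbf N^*D_b\mathbf N-\Sigma_b\|\lesssim\frac{\Lambda^2u_b}{\sqrt{m_b}},$$

$$\|Q_b\mathbf N\|^2\lesssim\Lambda^3u_b,\qquad \|\bar\Omega\Theta_b^*N_b\|\lesssim\Lambda^3\|\Theta_b\|\sqrt{u_b/m_b}.$$

*Proof.* All expectations are conditional on the inputs. The vectors $\xi_i=l_{y_i}-\mu_{Y|x_i}$ are independent and centered, with $\mathbb E\|\xi_i\|_L^2\le M^2$ and $\mathbb E\|\xi_i\|_L^4\le16M^4$.

Write $\Omega=\sum_i\pi_i\,l_{y_i}\otimes l_{y_i}$ with $\pi_i=\sum_b(P_b)_{ii}/m_b$. Admissibility gives $\pi_i\le\zeta$. Also $\sum_i\pi_i=\sum_bd_b/m_b\le1+\Lambda$. Hence

$$\operatorname{tr}\bar\Omega\lesssim\Lambda,\qquad \mathbb E\|\Omega-\bar\Omega\|_{HS}^2\le M^4\sum_i\pi_i^2\lesssim\zeta\Lambda .$$

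Next, $N_b^*N_b=n^{-1}\sum_{i,j}(P_b)_{ij}\,\xi_i\otimes\xi_j$, and $\mathbf N^*D_b\mathbf N$ is the part of this sum with $i=j$. Both have mean $\Sigma_b$. After centering, terms with different unordered index pairs are uncorrelated. The mean squared Hilbert–Schmidt deviation of each operator is therefore at most a constant times

$$n^{-2}\sum_{i,j}(P_b)_{ij}^2=d_b/n^2\le u_b^2/m_b .$$

Finally, any fixed operator $H$ defined on $\mathbb R^n$ satisfies $\mathbb E\|H\mathbf N\|_{HS}^2\le M^2\|H\|_{HS}^2/n$. Taking $H=Q_b$ and $H=\bar\Omega\Theta_b^*$ gives

$$\mathbb E\|Q_b\mathbf N\|_{HS}^2\lesssim u_b,\qquad \mathbb E\|\bar\Omega\Theta_b^*N_b\|_{HS}^2\lesssim\Lambda^2\|\Theta_b\|^2u_b/m_b .$$

Apply Markov's inequality with factor $\Lambda^3$ to each of these $O(\Lambda^2)$ squared norms, and take a union bound. ∎

## D Auxiliary Results

**Lemma D.1.** Under Assumption 1, there is a $T_0$ such that $[2t,T_0t]$ contains $\asymp t^{-p}$ eigenvalues for all small $t$. Equation (2) has a unique solution $\tau\asymp\lambda$, and

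$$R_n=B^2\tau^{\beta-\gamma}+\frac vn\sum_i\mu_i^{-\gamma}w(\mu_i)^2\asymp\lambda^{\beta-\gamma}.$$

If $\#\{i:\mu_i>t\}\sim c_0t^{-p}$, then (3) holds.

*Proof.* The first claim follows from $\#\{i:\mu_i>t\}\asymp t^{-p}$.

The first sum in (2) is continuous in $\tau$ and decreases strictly from $\infty$ to $0$ on $(0,\mu_1]$. It has $O(\tau^{-p})$ nonzero terms, each at most $\tau^{-\beta}$. For small $\tau$, the eigenvalues in $[2\tau,T_0\tau]$ give a matching lower bound. Hence $\tau^{-\beta-p}\asymp n$.

With $w_i=w(\mu_i)$, multiplying the first equation in (2) by $\tau^{2s}$ gives

$$B^2\tau^{\beta-\gamma}=\frac vn\sum_i\mu_i^{-\gamma}w_i(1-w_i).$$

This proves the identity for $R_n$. Its order follows because $\sum_i\mu_i^{-\gamma}w_i\lesssim\tau^{-\gamma-p}$.

Under the last hypothesis, every bounded continuous $\phi$ that vanishes on $(0,1]$ satisfies

$$\tau^p\sum_i\phi(\mu_i/\tau)\to c_0p\int_1^\infty\phi(t)\,t^{-p-1}dt .$$

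Put $H=c_0p(\beta-\gamma)v/((\beta+\gamma+2p)n)$. Applying this limit to the two sums in (2) gives

$$B^2\sim\frac{H\tau^{-\beta-p}}{\beta+p},\qquad R_n\sim\frac{H\tau^{-\gamma-p}}{\gamma+p}.$$

Eliminating $\tau$ yields (3). ∎
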